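# A Sanov theorem for linear ensemble sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a Gaussian linear ensemble are independent draws when the actions are fixed in advance. We determine what they can look like when the actions depend on the ensemble. On the exponential scale, $n$ adaptive rounds in dimension $d$ are equivalent to choosing the best of $n^{(d-1)/2}$ independent ensembles, whatever the target. For $m$ members, the attainable histograms of standardised predictions therefore form exactly the relative entropy ball of radius $(d-1)\log(n)/(2m)$ around the Gaussian. This gives sharp ensemble-size thresholds, leading constants included, for uniform exceedance control and for the regret of ensemble sampling under adaptive action sets. The proof shows that a design can simulate the Föllmer drift of any target, paying one nat of information gain for each nat of relative entropy.

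## 1 Introduction

Ensemble sampling (ES; Lu and Van Roy, 2017) explores by training $m$ models on independently perturbed data and following a random one in each round. If the actions were fixed in advance, the standardised perturbations of the models' predictions at any action would be $m$ independent standard normal variables. Since the actions depend on the models, this can fail, and analyses of ES must limit the distortion.

Janz, Akhavan and Szepesvári (2026) do so for one quantile. With $m\ge 2000\,d\log(n/\delta)$ members, they show that a tenth of the self-normalised perturbations exceed $1/40$, in every direction and every round. This yields $\tilde O(d^{3/2}\sqrt n)$ regret. Their exceedance bound uses only that the actions are predictable, so it is a statement about all adaptive designs.

This suggests asking about the whole ensemble. *Which shapes can an adaptive design give it?* Can the predictions be made skewed, bimodal, or all pessimistic? The design seems to have little power, because all members are trained on the same actions and it cannot address them separately.

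*We show that a design can reach any set of Gaussian measure polynomially larger than $n^{-(d-1)/2}$, and essentially no smaller set.* Only the measure of the target matters. Table 1 lists two consequences.

**Table 1.** Ensemble sizes at a fixed confidence level. The last two rows are asymptotic.

| Paper | Property | Ensemble size | Notes |
|---|---|---|---|
| Janz et al. (2024) | singular value bounds | $O(d\log n)$ | sufficient |
| Janz et al. (2026) | a tenth exceed $1/40$ | $2000\,d\log n$ | sufficient |
| Hwang and Oh (2026) | a tenth exceed $1/40$ | $O(d\log d+d\log\log n)$ | algorithm redraws the ensemble |
| this paper | a tenth exceed $1/40$ | $\approx1.42\,(d-1)\log n$ | exact threshold over all designs |
| this paper | $\tilde O(d^{3/2}\sqrt n)$ regret, $\bar\gamma=40$ | $\approx0.72\,(d-1)\log n$ | exact threshold for adaptive action sets |

**Technical contributions.** The main step is a lemma that adds any chosen vector $b\in\mathbb R^m$ to a fresh Gaussian increment of the ensemble, at an information cost of about $|b|^2/2$. This is the relative entropy of a Gaussian shift by $b$. We use the lemma to follow, with a short delay, the drift that conditions Brownian motion to end in the target (Föllmer, 1985; Lehec, 2013). The matching upper bound combines the Brownian embedding of Janz et al. (2026) with an average over directions, in the spirit of the method of mixtures.

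**Proof insight and outlook.** The noise accumulated in one coordinate is correlated with future recursive residuals (Brown et al., 1975). A design that reads this noise therefore has a preview of the residuals it is about to weight.

For a single noise sequence, adaptivity of this kind is known to inflate the least-squares error (Lai and Wei, 1982; Khamaru et al., 2021; Lattimore, 2023; Chen et al., 2026). From that literature we take the idea of growing auxiliary coordinates geometrically while correlating the actions with past noise. Those results make one error or norm large. Here we control $m$ sequences jointly, for an arbitrary target and at the optimal cost. An analogous question about attainable histograms is studied in projection pursuit (Bickel et al., 2018), where stochastic control also appears (Montanari and Zhou, 2024).

## 2 Notation and problem setting

We write $|x|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $e_1,\dots,e_d$ for the standard basis. The standard Gaussian measure on $\mathbb R^m$ is $\nu_m$, and $\Phi$ is the normal distribution function. We set $A^\epsilon=\{z:\operatorname{dist}(z,A)\le\epsilon\}$. Relative entropy is denoted by $\mathrm{KL}$, and by $\mathrm{kl}(p,q)$ for Bernoulli laws.

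**Designs.** Let $(\mathcal F_t)_{t\ge0}$ be a filtration and $\zeta\in\mathbb R^{d\times m}$ an $\mathcal F_0$-measurable standard Gaussian matrix. Let $\xi_t\sim\nu_m$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. A *design* is a sequence of $\mathcal F_{t-1}$-measurable vectors $X_t\in\mathbb R^d$ with $|X_t|\le1$. It may be randomised. Put

$$V_t=\lambda I+\sum_{i\le t}X_iX_i^\top,\qquad S_t=\sqrt\lambda\,\zeta+\sum_{i\le t}X_i\xi_i^\top,\qquad \Gamma_t=\tfrac12\log\det(V_t/\lambda).$$

The column $S_t^j$ is the perturbation of member $j$, and $\Gamma_t$ is the information gain. For $u\ne0$, the self-normalised ensemble and its exceedance frequency are

$$Z_t(u)=\frac{S_t^\top u}{\|u\|_{V_t}}\in\mathbb R^m,\qquad E_t(u,c)=\frac1m\#\{j:Z_t^j(u)\ge c\}.$$

The vector $\hat Z=Z_n(V_n^{-1}e_1)$ lists the standardised perturbations of the members' final predictions at the action $e_1$.

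**Asymptotic regime.** Set

$$N=n^{(d-1)/2},\qquad\Lambda=\log N,\qquad\ell=\log\Lambda.$$

Throughout, $n\to\infty$ with $\lambda>0$ fixed. The quantities $d\ge2$, $m\ge1$ and $\epsilon\in(0,1]$ may depend on $n$, subject to

$$\log d=o(\log n),\qquad m\le\Lambda^{O(1)},\qquad 1/\epsilon\le\Lambda^{O(1)}.$$

In particular, $d\ell=o(\Lambda)$ and $\Gamma_n=O(\Lambda)$.

Abbasi-Yadkori et al. (2011) show that, for each $j$, with probability at least $1-e^{-x}$ we have $\|\sum_{i\le t}X_i\xi_i^j\|^2_{V_t^{-1}}\le2\Gamma_t+2x$ for all $t$. Adding Gaussian concentration for the columns of $\zeta$ gives a constant $C$ such that

$$\mathbb P\Big(\max_{j\le m,\ t\le n}\|S_t^j\|_{V_t^{-1}}>C\sqrt{\Lambda+x}\Big)\le2me^{-x}.\tag{1}$$

## 3 Ensemble sampling

**Environment.** Fix $\theta_\star$ with $|\theta_\star|\le1$. In round $t$ the environment offers a nonempty compact subset $\mathcal X_t$ of the unit ball. This set may depend on the entire past, *including the perturbations drawn so far*. The learner chooses $X_t\in\mathcal X_t$ and receives $Y_t=\langle X_t,\theta_\star\rangle+\xi_t^0$, where $\xi_t^0$ is fresh standard normal noise. The regret is

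$$R_n=\sum_{t\le n}\max_{x\in\mathcal X_t}\langle x-X_t,\theta_\star\rangle.$$

**Algorithm description.** We use the algorithm of Janz et al. (2026), with inflation $\bar\gamma>0$ and confidence level $\delta\in(0,1)$. It maintains

$$\hat\theta_t=V_t^{-1}\sum_{i\le t}X_iY_i,\qquad\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+2\Gamma_t},\qquad\theta_t^j=\hat\theta_t+\bar\gamma\beta_tV_t^{-1}S_t^j.$$

After seeing $\mathcal X_t$, it draws a uniform index $J_t$ and maximises $\langle x,\theta_{t-1}^{J_t}\rangle$, breaking ties by a fixed measurable rule. Its actions form a design. With probability at least $1-\delta$ (Abbasi-Yadkori et al., 2011),

$$\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t\quad\text{for all }t.\tag{2}$$

**Current state of the art.** For a fixed action set, Janz et al. (2026) prove regret $O((d\log n)^{3/2}\sqrt n)$ with $\bar\gamma=40$ and the ensemble size in Table 1. They also show that $m\le d/2$ can give linear regret. Hwang and Oh (2026) allow changing action sets and use fewer members, by redrawing the ensemble whenever $V_t$ has changed substantially.

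## 4 Results

Among $N$ independent draws from $\nu_m$, one lands in $A$ with probability of order $\min\{1,N\nu_m(A)\}$. Our main theorem says that adaptive designs obey the same law.

**Theorem 1 (Adaptivity is worth $N$ draws).** *Let $A\subset\mathbb R^m$ be a Borel set, which may depend on $n$.*

*(a) For every design and every $\Gamma\in[0,\infty]$,*

$$\mathbb P\big(\exists t\le n,\ u\ne0:\ Z_t(u)\in A,\ \Gamma_t\le\Gamma\big)\le e^{\min\{\Gamma,\Lambda\}+o(\Lambda)}\,\nu_m(A^\epsilon)+e^{-\Lambda^2}.$$

*The $o(\Lambda)$ term does not depend on $A$, $\Gamma$ or the design.*

*(b) If $\nu_m(A)\ge N^{-O(1)}$, there is a design with*

$$\mathbb P(\hat Z\in A^\epsilon)\ge N^{-o(1)}\min\{1,N\nu_m(A)\}.$$

*If $\nu_m(A)\ge N^{-a}$ for a fixed $a<1$, there is a design with $\mathbb P(\hat Z\in A^\epsilon)\to1$.*

Write $L(z)=\frac1m\sum_j\delta_{z_j}$. Call a law $\mu$ on $\mathbb R$ *attainable* if there are designs, and possibly random $t\le n$ and $u\neq0$, such that $L(Z_t(u))\to\mu$ weakly in probability.

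**Theorem 2 (Attainable shapes).** *Suppose $m/\Lambda\to\alpha\in(0,\infty)$.*

*(a) A law $\mu$ is attainable if and only if $\mathrm{KL}(\mu\|\nu_1)\le1/\alpha$. Every such law is attained by $L(\hat Z)$.*

*(b) Fix $c\in\mathbb R$ and $0<p<q=1-\Phi(c)$. Then*

$$\sup_{\text{designs}}\mathbb P\big(\exists t\le n,\ u\ne0:\ E_t(u,c)<p\big)=N^{-(\alpha\,\mathrm{kl}(p,q)-1)_++o(1)},$$

*and the supremum tends to one if $\alpha\,\mathrm{kl}(p,q)<1$.*

**Theorem 3 (Critical ensemble size).** *Fix $\lambda\ge1$, $\delta\in(0,1)$ and $\bar\gamma>0$. Suppose $m/\Lambda\to\alpha\in[0,\infty)$, and define*

$$\alpha_\star=\max_{0\le r\le1}\frac{1-r^2}{-\log\Phi(r/\bar\gamma)}.$$

*(a) If $\alpha>\alpha_\star$, then in every environment $R_n=O((d\log n)^{3/2}\sqrt n)$ with probability at least $1-\delta-o(1)$.*

*(b) If $\alpha<\alpha_\star$, there is an environment offering at most two actions per round in which $\mathbb P(R_n\ge n/2)\to1$.*

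We make three remarks. First, the upper bound in Theorem 1 allows the time and direction to be chosen in hindsight, while the lower bound fixes the time and action in advance. That freedom thus has no value on the exponential scale. The enlargement in (a) cannot be dropped, since $u\mapsto Z_0(u)$ meets every hyperplane through the origin.

Second, Theorem 2(a) places no condition on the form of $\mu$. For example, a standard normal conditioned on a Borel set $B$ is attainable exactly when $\nu_1(B)\ge e^{-1/\alpha}$. A design can therefore carve prescribed gaps into the histogram.

Third, as $\bar\gamma\to\infty$ the critical size $\alpha_\star\Lambda$ approaches $\frac{d-1}{2}\log_2n$. This is the size at which one of $N$ independent ensembles is entirely pessimistic. Theorem 3(a) includes fixed action sets. The environment in Theorem 3(b) changes the action set and observes the perturbations, so we claim no lower bound for a fixed action set.

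## 5 Proof of Theorem 1

Part (a) is proved in Appendix A. Here we derive part (b) from three lemmas, whose proofs are in Appendices B–D.

Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$, and $n$ is taken large. Set

$$\sigma=\sqrt\eta,\quad\rho=\sqrt{1-\eta},\quad\bar v=\frac{\eta n}{4\lambda d},\quad T_0=\Big\lfloor\frac{\log\bar v}{\log\rho^{-2}}\Big\rfloor,\quad T=(d-1)T_0.$$

Since $\log\bar v\sim\log n$ and $\log\rho^{-2}<\eta/(1-\eta)$, we have $T=O(\Lambda)$ and

$$\eta T\ge2(1-\eta)\Lambda.\tag{3}$$

**A game with a preview of the noise.** A player holds a state $(M,s,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$. Initially $s=1$, and $M$ and $z$ are the first two rows of $\zeta$. In each move the player chooses a scalar weight $a$ and one of two updates. A fresh $\xi\sim\nu_m$ is then revealed, $s$ increases by $a^2$, and the update is applied:

- A *plain* move sets $M\leftarrow M+a\xi$.
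- An *informed* move sets $M\leftarrow M+aw$, where $w=\rho\xi-\sigma z$, and then sets $z\leftarrow\rho z+\sigma\xi$.

After every $T_0$ informed moves, $z$ is *restarted* at the next row of $\zeta$, if one remains. The player does not see a row before it is used. In this game, "the past" means everything the player has seen or drawn.

**Lemma 4 (Designs can play the game).** *Consider a strategy that makes at most $T$ informed moves and $O(\Lambda)$ plain moves, and keeps $s\le1/\eta$. It can be realised by a design with $X_t=0$ for $t>n/2$ and, in terms of the final state,*

$$\hat Z=M/\sqrt s,\qquad\|e_1\|^2_{V_n^{-1}}\ge\eta/\lambda,\qquad\Gamma_n\le\Lambda+o(\Lambda).$$

Although the weights are scalars, correlating them with $\langle b,z\rangle$ produces a drift in any direction $b$.

**Lemma 5 (The price of a shift).** *Let $b\in\mathbb R^m$ be determined by the past, with $|b|^2=O(\Lambda)$. There is a constant $C$ and a rule that makes at most $\eta^{-1}(|b|+C\sqrt\ell)^2$ informed moves, with $\sum_ka_k^2=1$, such that*

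$$\sum_ka_kw_k=b+G+D.$$

*The player knows $G$ and $D$ at the end, and $G\sim\nu_m$ conditionally on the past. If $|z|\le\Lambda\sqrt m$ at the start, then $|D|\le C\sqrt\ell$ with conditional probability at least $1-1/\Lambda$.*

**Reaching a set by shifts.** Let $H=\log(1/\nu_m(A))=O(\Lambda)$ and $\Delta_i=\eta(1-\eta)^i$. Let $K$ be the least integer with $(1-\eta)^K\le\epsilon^2/(m\Lambda^2)$, so that $K=O(\ell)$.

**Lemma 6 (Föllmer decomposition).** *There are random vectors $(G_i,f_i)_{i=0}^K$ such that each $G_i\sim\nu_m$ is independent of $(G_k,f_k)_{k<i}$ and, with probability at least $1-2/\Lambda$,*

$$\sum_{i=0}^K|f_i|^2\le\frac{2(H+\ell/\eta)}{1-\eta}\qquad\text{and}\qquad\frac{\sum_{i=0}^K\sqrt{\Delta_i}\,(G_i+f_i)}{(\sum_{i=0}^K\Delta_i)^{1/2}}\in A^{\epsilon/2}.\tag{4}$$

**Putting things together.** Define

$$\mathcal B=\frac{2H}{(1-\eta)^2}+\eta\Lambda,\qquad\kappa=\min\Big\{1,\frac{2(1-2\eta)\Lambda}{\mathcal B}\Big\}.$$

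The player supplies a fraction $\kappa$ of each shift and leaves the rest to chance.

Let $G_0$ be the initial value of $M$ and let $D_0=0$. Whenever $G_i$ has been defined, the player draws $f_i$ from its conditional law given $(G_k,f_k)_{k<i}$ and $G_i$, as specified by Lemma 6. For $i=1,\dots,K$, block $i$ has three steps.

1. Request the shift $b_i=(f_{i-1}-D_{i-1})/\sqrt{1-\eta}$. If this would make $\sum_{k\le i}|b_k|^2>\mathcal B$, cancel the request and set $b_i=0$.
2. Apply Lemma 5 to $\sqrt\kappa\,b_i$, obtaining $G_i'$ and $D_i'$. Play its weights multiplied by $\sqrt{\kappa\Delta_i/\eta}$.
3. Make a plain move of weight $\sqrt{(1-\kappa)\Delta_i/\eta}$, and call its noise $\xi_i'$.

Then set

$$G_i=\sqrt\kappa\,G_i'+\sqrt{1-\kappa}\,\big(\xi_i'-\sqrt{1-\kappa}\,b_i\big),\qquad D_i=\sqrt\kappa\,D_i'.$$

Block $i$ adds $\sqrt{\Delta_i}(b_i+G_i+D_i)$ to $\sqrt\eta\,M$ and adds $\Delta_i$ to $\eta s$. At the end, $\eta s=\sum_{i=0}^K\Delta_i\le1$. By the triangle inequality and (3), the number of informed moves is always at most

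$$\eta^{-1}\big(\sqrt{\kappa\mathcal B}+C\sqrt{K\ell}\big)^2\le\eta^{-1}\big(2(1-2\eta)\Lambda+o(\Lambda)\big)\le T.$$

Thus Lemma 4 applies.

Let $\tilde{\mathbb P}$ be the law of the game when each $\xi_i'$ is given conditional mean $\sqrt{1-\kappa}\,b_i$, with all other rules unchanged. Under $\tilde{\mathbb P}$, each $G_i$ is standard Gaussian given the past at the start of its block. By induction, $(G_i,f_i)_{i\le K}$ has the law in Lemma 6.

The successive values of $z$ are each standard Gaussian. By Markov's inequality and a union bound, they all satisfy $|z|\le\Lambda\sqrt m$ except with probability $(T+1)/\Lambda^2=o(1)$. Consequently, with $\tilde{\mathbb P}$-probability $1-o(1)$, both (4) and $\max_i|D_i|\le C\sqrt\ell$ hold. On this event,

$$\frac1{1-\eta}\sum_{i=0}^K|f_i-D_i|^2\le\frac{2H}{(1-\eta)^2}+o(\Lambda)\le\mathcal B,$$

so no request is cancelled. Hence $\sqrt{\Delta_i}\,b_i=\sqrt{\Delta_{i-1}}(f_{i-1}-D_{i-1})$ for every $i\ge1$, and the errors telescope:

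$$\sqrt\eta\,M=\sum_{i=0}^K\sqrt{\Delta_i}\,(G_i+f_i)-\sqrt{\Delta_K}\,(f_K-D_K).$$

The last term has norm $O(\epsilon/\sqrt\Lambda)$. By (4), the event $\mathcal S=\{M/\sqrt s\in A^\epsilon\}$ therefore satisfies $\tilde{\mathbb P}(\mathcal S)\to1$.

If $H\le a\Lambda$ with $a<1$, a sufficiently small fixed $\eta$ gives $\kappa=1$. Then $\tilde{\mathbb P}=\mathbb P$, which proves the second claim of (b).

In general, the chain rule gives

$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\frac{(1-\kappa)\mathcal B}2=\Big(\frac{\mathcal B}2-(1-2\eta)\Lambda\Big)_+\le(H-\Lambda)_++C'\eta\Lambda,$$

where $C'$ does not depend on $\eta$. By data processing,

$$\tilde{\mathbb P}(\mathcal S)\log\frac1{\mathbb P(\mathcal S)}\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2.$$

So $\log(1/\mathbb P(\mathcal S))\le(H-\Lambda)_++C'\eta\Lambda+o(\Lambda)$ for every fixed $\eta$. Letting $\eta\to0$ sufficiently slowly proves the first claim. ∎

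## 6 Conclusions

An adaptive design can distort a Gaussian ensemble by $\frac{d-1}2\log n$ nats of relative entropy, and it can spend this amount on any target. Worst-case questions about the ensemble's predictions at one action thereby reduce to estimating a Gaussian measure. Theorems 2 and 3 are two such calculations.

We have not treated the joint law of predictions at several actions, where several targets would share the same auxiliary coordinates. It would also be useful to find the second-order term in the budget, and to know whether an environment that sees only actions and rewards can reach the constant $\alpha_\star$.

## Organisation of the appendix

Appendix A proves Theorem 1(a). Appendices B, C and D prove Lemmas 4, 5 and 6. Appendices E and F deduce Theorems 2 and 3.

## A The upper bound (proof of Theorem 1(a))

Apply (1) with $x=\Lambda^2+\log(2m)$. Outside an event of probability $e^{-\Lambda^2}$, we have $\|V_t^{-1/2}S_t\|_{\rm op}\le R$ for all $t\le n$, where $1\le R=O(\Lambda\sqrt m)$. Define the closed set $F=\{z\in A^{\epsilon/2}:|z|\le R\}$.

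**A fixed direction.** Fix a unit vector $u$. The diagonal Gaussian embedding theorem of Janz et al. (2026) provides, on an extended space, a standard $m$-dimensional Brownian motion $W$ with $S_t^\top u=W(\|u\|^2_{V_t})$ for all $t\le n$. Each $Z_t(u)$ is therefore a value of the stationary Ornstein–Uhlenbeck process $U(r)=e^{-r/2}W(e^r)$ on $I=[\log\lambda,\log(\lambda+n)]$.

Let $\tau$ be the first time in $I$ at which $U$ lies in $F$, and let $h=\epsilon^2/(8(R^2+m))$. On $\{\tau<\infty\}$ and for $0\le r\le h$, the strong Markov property gives

$$\mathbb E\big[|U(\tau+r)-U(\tau)|^2\,\big|\,\tau,U(\tau)\big]\le(1-e^{-r/2})^2R^2+m(1-e^{-r})\le\epsilon^2/8.$$

By Markov's inequality, $U(\tau+r)\in A^\epsilon$ with conditional probability at least $1/2$. The expected time that $U$ spends in $A^\epsilon$ during $I+[0,1]$ is thus at least $(h/2)\mathbb P(\tau<\infty)$. By stationarity, it equals $(|I|+1)\nu_m(A^\epsilon)$. Hence

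$$\mathbb P(\exists t\le n:Z_t(u)\in F)\le\Lambda^{O(1)}\nu_m(A^\epsilon).\tag{5}$$

**All directions.** Let $\pi$ be the uniform probability measure on the unit sphere. Suppose that the operator norm bound holds, $Z_t(u_0)\in A$, and $\Gamma_t\le\Gamma$. Write $\phi(u)=V_t^{1/2}u/\|u\|_{V_t}$, so that $Z_t(u)=(V_t^{-1/2}S_t)^\top\phi(u)$. Then $Z_t(u)\in F$ whenever $|\phi(u)-\phi(u_0)|\le\epsilon/(2R)$.

The sphere is covered by at most $(6R/\epsilon)^d$ caps of this radius, so each cap has measure at least $e^{-O(d\ell)}$. The image of $\pi$ under $\phi$ is the law of the direction of an $\mathcal N(0,V_t)$ vector. Its density with respect to $\pi$ at $y$ is

$$\det(V_t)^{-1/2}(y^\top V_t^{-1}y)^{-d/2}\ge\prod_{i=1}^d\Big(\frac{\lambda_{\min}(V_t)}{\lambda_i(V_t)}\Big)^{1/2}\ge\max\big\{e^{-\Gamma},(1+n/\lambda)^{-(d-1)/2}\big\}.$$

It follows that

$$\pi\{u:\exists t\le n,\ Z_t(u)\in F\}\ge e^{-\min\{\Gamma,\Lambda\}-o(\Lambda)}.$$

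By Fubini's theorem and (5), the left side has expectation at most $\Lambda^{O(1)}\nu_m(A^\epsilon)$. Markov's inequality finishes the proof. ∎

## B Realising the game (proof of Lemma 4)

Write $\bar V=V/\lambda$ and $\bar S=S/\sqrt\lambda$. To *apply* a vector $x\in\mathbb R^d$, play $\sqrt{\lambda/k}\,x$ for $k=\max\{1,\lceil\lambda|x|^2\rceil\}$ rounds. These actions have norm at most one. They add $xx^\top$ to $\bar V$ and $x\xi^\top$ to $\bar S$, where the normalised sum $\xi$ of their noise vectors is standard Gaussian given the past.

Each coordinate $l=2,\dots,d$ in turn serves $T_0$ informed moves. We maintain a vector $u$, initially $e_1$, such that

$$u_1=1,\qquad\bar Vu=se_1,\qquad M=\bar S^\top u,\qquad z=\bar S^\top e_l/\sqrt v,$$

where $l$ is the current coordinate and $v=\bar V_{ll}$. Every applied vector will lie in the span of $e_1$ and the current $e_l$. The block $(\bar V_{ij})_{i,j\ge2}$ therefore stays diagonal, and passing to the next coordinate restarts $z$ as required.

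For a plain move, apply $ae_1$ and leave $u$ unchanged. For an informed move, apply the vector $x\in\operatorname{span}(e_1,e_l)$ determined by

$$\langle x,e_l\rangle=\sigma\sqrt v/\rho,\qquad\langle x,u\rangle=a/\rho,$$

and replace $u$ by $u'=u-(a\sigma/\sqrt v)e_l$. Then $\langle x,u'\rangle=a\rho$. Denoting updated quantities by primes, we get $v'=v/\rho^2$, $z'=\rho z+\sigma\xi$, and

$$e_l^\top\bar V'u'=-a\sigma\sqrt v+a\sigma\sqrt v=0,\qquad u'^\top\bar V'u'=s+a^2\sigma^2+a^2\rho^2,\qquad\bar S'^\top u'=M-a\sigma z+a\rho\xi.$$

Entries of $\bar V'u'$ outside coordinates $1$ and $l$ remain zero. Thus $\bar V'u'=(s+a^2)e_1$, and the invariants are preserved.

The equation $\bar Vu=se_1$ gives $\bar V_{11}=s+\sum_{l\ge2}u_l^2\bar V_{ll}$. Also $\bar V_{ll}\le\bar v$ for $l\ge2$, and $|u|^2\le u^\top\bar Vu=s\le1/\eta\le\bar v$. Hence $\bar V_{11}\le s+(s-1)\bar v\le\bar v/\eta$, and $\operatorname{tr}\bar V\le d\bar v/\eta=n/(4\lambda)$.

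The number of rounds used is at most the number of moves plus $\lambda\operatorname{tr}\bar V$, which is $O(\Lambda)+n/4\le n/2$. Play zero afterwards. Since $V_n^{-1}e_1=u/(\lambda s)$, we have $\hat Z=M/\sqrt s$ and $\|e_1\|^2_{V_n^{-1}}=1/(\lambda s)$. Finally, $\det\bar V=s\prod_{l\ge2}\bar V_{ll}\le\bar v^{d-1}/\eta$, which bounds $\Gamma_n$. ∎

## C Shifting a Gaussian increment (proof of Lemma 5)

Condition on the past. Write $b=|b|g$ with $|g|=1$, and let $r=|b|+1$. Number the coming moves from one, and let $z_k$ be the value of $z$ before move $k$.

The player draws an independent $\tilde z_1\sim\nu_m$ and runs a second copy $(\tilde z_k,\tilde w_k)$ of the recursion, with the same noise vectors $\xi_k$ and the same restarts. The map $(z,\xi)\mapsto(\rho z+\sigma\xi,\rho\xi-\sigma z)$ is a rotation. By induction, $\tilde w_1,\dots,\tilde w_{k-1},\tilde z_k$ are independent standard Gaussian vectors for every $k$. The variables $y_k=\langle g,\tilde z_k\rangle$ are jointly Gaussian with unit variance and $0\le\operatorname{Cov}(y_k,y_{k'})\le\rho^{|k-k'|}$.

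**The weights.** Let $k_0=O(\ell)$ be the least integer with $\rho^{k_0}\le1/(\Lambda\sqrt m)$, and let $k_1=\lceil(r+4\sqrt\ell)^2/\eta\rceil$. Use weight zero for the first $k_0$ moves. For the next $k_1$ moves, which we call active, use

$$a_k=-\operatorname{sgn}(y_k)\min\Big\{\frac{\sigma|y_k|}r,\ \Big(1-\sum_{i<k}a_i^2\Big)^{1/2}\Big\}.$$

Finish with one move of nonnegative weight that brings $\sum_ka_k^2$ to one. The total of $k_0+k_1+1$ moves satisfies the stated bound.

**The orthogonal component.** Let $\Pi$ be the projection onto $g^\perp$. The weights depend only on the components along $g$ of the Gaussian inputs to the second copy. They are therefore independent of $(\Pi\tilde w_k)_k$, and $\Pi\sum_ka_k\tilde w_k$ is standard Gaussian on $g^\perp$. Draw an independent $\chi\sim\nu_1$ and set

$$G=\Pi\sum_ka_k\tilde w_k+\chi g\sim\nu_m.$$

The remainder is

$$D=\sum_ka_k(w_k-\tilde w_k)+g\Big(\rho\sum_ka_k\langle g,\xi_k\rangle-\chi\Big)+g\Big(-\sigma\sum_ka_ky_k-|b|\Big).\tag{6}$$

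We bound each of its three terms outside an event of probability $O(\Lambda^{-2})$.

**First term.** The difference $z_k-\tilde z_k$ equals $\rho^{k-1}(z_1-\tilde z_1)$ until the first restart, and is zero afterwards. By Cauchy–Schwarz, the first term has norm at most

$$\Big(\sum_{k>k_0}\sigma^2\rho^{2k-2}\Big)^{1/2}|z_1-\tilde z_1|=\rho^{k_0}|z_1-\tilde z_1|.$$

If $|z_1|\le\Lambda\sqrt m$, this is at most $2$ unless $|\tilde z_1|>\Lambda\sqrt m$, an event of probability at most $\Lambda^{-2}$.

**Second term.** The weights are predictable and their squares sum to one. Hence $\sum_ka_k\langle g,\xi_k\rangle$ is $1$-subgaussian, as is $\chi$. The second term is thus $O(\sqrt\ell)$ with the required probability.

**Third term.** Put $\tau=\eta k_1$. The Gaussian quadratic form $Q=\eta\sum_{k\text{ active}}y_k^2$ has eigenvalues $\mu_i\ge0$ with

$$\sum_i\mu_i=\tau,\qquad\sum_i\mu_i^2\le\eta^2k_1\frac{1+\rho^2}{1-\rho^2}\le2\tau.$$

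Lemma 1 of Laurent and Massart (2000) states that $\mathbb P\big(Q\le\sum_i\mu_i-2(x\sum_i\mu_i^2)^{1/2}\big)\le e^{-x}$. With $x=2\ell$, it gives $Q\ge\tau-4\sqrt{\tau\ell}\ge r^2$ except with probability $\Lambda^{-2}$.

When $Q\ge r^2$, the squared active weights sum to one and the final weight is zero. Moreover, $-\sigma a_ky_k=ra_k^2$ for every $k$, except possibly the first truncated weight, where the discrepancy is at most $|y_k|$. Therefore

$$\Big|-\sigma\sum_ka_ky_k-r\Big|\le\max_{k\text{ active}}|y_k|.$$

Since $k_1=O(\Lambda)$, this maximum is at most $3\sqrt\ell$ with the required probability. As $r=|b|+1$, the third term of (6) is $O(\sqrt\ell)$ too. ∎

## D The Föllmer drift (proof of Lemma 6)

Let $W$ be a standard Brownian motion in $\mathbb R^m$, and let $\mathbb Q$ be its law conditioned on $W_1\in A$. Then $d\mathbb Q/d\mathbb P\le e^H$. For $t<1$, the function $h(t,y)=\mathbb P(y+W_{1-t}\in A)$ is smooth and positive, and $e^Hh(t,W_t)$ is the density process of $\mathbb Q$.

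Set $v_t=\nabla\log h(t,W_t)$. By Girsanov's theorem, $B_t=W_t-\int_0^tv_r\,dr$ is a $\mathbb Q$-Brownian motion on $[0,1)$ in the filtration of $W$. By Itô's formula and $h\le1$,

$$\int_0^t\langle v_r,dB_r\rangle+\frac12\int_0^t|v_r|^2dr=H+\log h(t,W_t)\le H.\tag{7}$$

Let $t_i=1-(1-\eta)^i$, so that $t_{i+1}-t_i=\Delta_i$, and write $t=t_{K+1}$. Under $\mathbb Q$, define

$$G_i=\frac{B_{t_{i+1}}-B_{t_i}}{\sqrt{\Delta_i}},\qquad f_i=\frac1{\sqrt{\Delta_i}}\int_{t_i}^{t_{i+1}}v_r\,dr.$$

These vectors have the required independence property. By Cauchy–Schwarz, $\sum_i|f_i|^2\le\mathcal E:=\int_0^t|v_r|^2dr$.

The exponential supermartingale of $-\eta\int\langle v,dB\rangle$ shows that $-\int_0^t\langle v_r,dB_r\rangle\le\eta\mathcal E/2+\ell/\eta$ with $\mathbb Q$-probability at least $1-1/\Lambda$. With (7), this gives $(1-\eta)\mathcal E/2\le H+\ell/\eta$, which is the first part of (4).

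The vector in the second part of (4) is $W_t/\sqrt t$. Under $\mathbb P$, the difference $W_1-W_t/\sqrt t$ is centred Gaussian with covariance $(2-2\sqrt t)I\preceq2(1-t)I$. Gaussian concentration and $d\mathbb Q/d\mathbb P\le e^H$ give

$$\mathbb Q\Big(|W_1-W_t/\sqrt t|>\sqrt{2(1-t)}\,\big(\sqrt m+\sqrt{2H+2\ell}\big)\Big)\le e^He^{-H-\ell}=1/\Lambda.$$

By the choice of $K$, the threshold is $O(\epsilon/\sqrt\Lambda)\le\epsilon/2$. Since $W_1\in A$ holds $\mathbb Q$-almost surely, the lemma follows. ∎

## E Attainable shapes (proof of Theorem 2)

Take $\epsilon=1/\Lambda$.

**Part (a).** Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10) says that under $\nu_m$, the law $L(z)$ satisfies a large deviation principle in the weak topology, with speed $m$ and lower semicontinuous rate function $\mathrm{KL}(\cdot\|\nu_1)$. Let $\mathsf d$ be the Lévy–Prokhorov metric and $A_\omega=\{z:\mathsf d(L(z),\mu)<\omega\}$. Since $\mathsf d(L(z),L(z'))\le|z-z'|$, we have $A_\omega^\epsilon\subset A_{2\omega}$ for large $n$.

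Suppose $\mathrm{KL}(\mu\|\nu_1)>1/\alpha$. For small $\omega$, the infimum of the rate function over the closed $2\omega$-ball around $\mu$ also exceeds $1/\alpha$. Hence $\nu_m(A_\omega^\epsilon)\le N^{-a}$ for some $a>1$ and all large $n$. By Theorem 1(a), $\mu$ is not attainable.

Suppose $\mathrm{KL}(\mu\|\nu_1)\le1/\alpha$ and $\omega\in(0,1)$. The law $(1-\omega/2)\mu+(\omega/2)\nu_1$ lies in the open $\omega$-ball, and by convexity its rate is at most $(1-\omega/2)/\alpha$. Thus $\nu_m(A_\omega)\ge N^{-(1-\omega/2)-o(1)}$. Theorem 1(b) gives designs with $\mathbb P(\hat Z\in A_{2\omega})\to1$. Now let $\omega\to0$ sufficiently slowly.

**Part (b).** Let $A(c)=\{z:\#\{j:z_j\ge c\}<pm\}$, so that $A(c)^\epsilon\subset A(c+2\epsilon)$. Binomial large deviations give $\nu_m(A(c'))=e^{-m\,\mathrm{kl}(p,q)+o(m)}$ whenever $c'\to c$. Apply Theorem 1(a) to $A(c)$ and Theorem 1(b) to $A(c-2\epsilon)$. ∎

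## F The critical ensemble size (proof of Theorem 3)

We treat the reward noise as an extra member. Draw an independent $\zeta^0\sim\nu_d$ and set $S_t^0=\sqrt\lambda\,\zeta^0+\sum_{i\le t}X_i\xi_i^0$. We use Theorem 1 in $\mathbb R^{m+1}$ with $\epsilon=1/\Lambda$.

For $x\ne0$, let $u=V_t^{-1}x$ and $\mathrm{err}_t(x)=\langle x,\hat\theta_t-\theta_\star\rangle/\|x\|_{V_t^{-1}}$. Since $\hat\theta_t-\theta_\star=V_t^{-1}(S_t^0-\sqrt\lambda\,\zeta^0-\lambda\theta_\star)$,

$$\frac{\langle x,\theta_t^j-\theta_\star\rangle}{\|x\|_{V_t^{-1}}}=\mathrm{err}_t(x)+\bar\gamma\beta_tZ_t^j(u),\qquad|\mathrm{err}_t(x)-Z_t^0(u)|\le|\zeta^0|+\sqrt\lambda.\tag{8}$$

We work on the event $|\zeta^0|\le\sqrt{d\ell}$, which has probability $1-o(1)$. On it, the last bound is at most $\varsigma:=\sqrt{d\ell}+\sqrt\lambda=o(\sqrt\Lambda)$. Write $\psi(r)=-\log\Phi(r/\bar\gamma)$, a positive decreasing function.

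**Part (b).** Since $\alpha<\alpha_\star$, there are $0\le r<r'$ with $r'^2+\alpha\psi(r)<1$. The set

$$A=\{z:\ z_0\le-r'\sqrt{2\Lambda},\ \ z_j\le r/\bar\gamma\text{ for }j=1,\dots,m\}$$

has Gaussian measure $N^{-r'^2-\alpha\psi(r)+o(1)}$.

Take $\theta_\star=e_1$. For $\lfloor n/2\rfloor$ rounds, the environment offers singletons that force the design of Section 5, with a small fixed $\eta$. With probability $1-o(1)$, this gives $\hat Z\in A^\epsilon$. At $t=\lfloor n/2\rfloor$, Lemma 4 gives $\beta_t\le(1+o(1))\sqrt{2\Lambda}$ and $\|e_1\|_{V_t^{-1}}\ge\sqrt{\eta/\lambda}$. By (8), every member then satisfies

$$\langle e_1,\theta_t^j\rangle\le1-(r'-r-o(1))\sqrt{2\eta\Lambda/\lambda}<0.$$

From then on, the environment offers $\{0,e_1\}$. Every member chooses $0$, which leaves the ensemble unchanged. Each remaining round therefore costs one unit of regret.

**Part (a), optimism.** Fix a small $\omega>0$ with $1/\omega$ an integer. Call $(t,x)$ *bad* if $t\le n$ and fewer than $\omega m$ members satisfy $\langle x,\theta_t^j-\theta_\star\rangle\ge0$.

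Suppose that (2) holds and $(t,x)$ is bad. Then $x\neq0$, and $r=\max\{0,-\mathrm{err}_t(x)\}/\beta_t$ lies in $[0,1]$. By (8), fewer than $\omega m$ members have $Z_t^j(u)\ge r/\bar\gamma$, and $|Z_t^0(u)|\ge r\sqrt{2\Gamma_t}-\varsigma$.

Round $r$ and $\min\{\Gamma_t/\Lambda,1\}$ down to multiples $r_0$ and $g_0$ of $\omega$. Then $Z_t(u)$ belongs to

$$A=\Big\{z:\ |z_0|\ge r_0\sqrt{2g_0\Lambda}-\varsigma,\ \ \#\{j\ge1:z_j\ge(r_0+\omega)/\bar\gamma\}<\omega m\Big\}.$$

Let $\mathsf h$ be the binary entropy. The Gaussian tail bound and a union bound over the set of exceptional members give

$$\Lambda^{-1}\log\nu_{m+1}(A^\epsilon)\le-r_0^2g_0+\alpha\big[\mathsf h(\omega)-(1-\omega)\psi(r_0+\omega)\big]+o(1).$$

Apply Theorem 1(a), with $\Gamma=(g_0+\omega)\Lambda$ if $g_0<1$ and $\Gamma=\infty$ if $g_0=1$. A bad pair with these rounded values occurs with probability at most

$$N^{\,g_0(1-r_0^2)-\alpha\psi(r_0)+\iota(\omega)+o(1)}+e^{-\Lambda^2},$$

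where $\iota(\omega)\to0$ as $\omega\to0$, uniformly in $r_0$ and $g_0$. By the definition of $\alpha_\star$,

$$g_0(1-r_0^2)-\alpha\psi(r_0)\le-(\alpha-\alpha_\star)\psi(1)<0.$$

Choose $\omega$ with $\iota(\omega)<(\alpha-\alpha_\star)\psi(1)$ and sum over the finitely many pairs $(r_0,g_0)$. With probability at least $1-\delta-o(1)$, (2) holds and no pair is bad.

**Part (a), regret.** What remains is a standard optimism argument (compare Abeille and Lazaric, 2017). By (2), and (1) with $x=\Lambda$, we may also assume that $\|\theta_t^j-\theta_\star\|_{V_t}\le b$ for all $j$ and $t\le n$, where $b=O(\Lambda)$.

In round $t$, let $x_\star$ be an optimal action, let $x^j$ be the choice of member $j$, and write $\|\cdot\|_*=\|\cdot\|_{V_{t-1}^{-1}}$. Since $(t-1,x_\star)$ is not bad, at least $\omega m$ members $j$ satisfy

$$\langle x_\star,\theta_\star\rangle\le\langle x^j,\theta_{t-1}^j\rangle\le\langle x^j,\theta_{t-1}^{J_t}\rangle+2b\|x^j\|_*\le\langle X_t,\theta_\star\rangle+b\|X_t\|_*+2b\|x^j\|_*.$$

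Averaging over them bounds the regret of round $t$ by

$$b\|X_t\|_*+\frac{2b}{\omega}\cdot\frac1m\sum_{j=1}^m\|x^j\|_*.$$

The last average is the conditional mean of $\|X_t\|_*\in[0,1]$ just before $J_t$ is drawn. Since $y\le2\log(1+y)$ on $[0,1]$, we have $\sum_t\|X_t\|_*^2\le4\Gamma_n$, and so $\sum_t\|X_t\|_*=O(\sqrt{n\Lambda})$. By Azuma's inequality, the sum of the conditional means exceeds this sum by at most $\sqrt{n\Lambda}$, except with probability $e^{-\Lambda/2}$. Hence $R_n=O(\Lambda^{3/2}\sqrt n)$. ∎
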